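# Statistical Inference on Explained Variation in High-dimensional Linear Models with Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimating equation approach of Chen (2022) and the GCTA approach to explained variation are justified for independent covariates. They are also applied to main effects together with interactions, which are at best uncorrelated. We study the most favorable design of this kind. The covariates are all products of at most $k$ out of $d$ independent, identically distributed, standardized exposures. The error is independent of them, all moments are finite, and the sample size $n$ is proportional to the number of covariates. For $k\ge2$, both approaches have an explicit bias that can be of order $n^{-1/(2k)}$ when the exposures are skewed. For pairwise interactions we obtain the limit distribution of the estimating equation estimator, and find that even normal exposures can produce a bias comparable to the standard error. A diagonal adjustment of the weight matrix removes the bias for every $k$ and every direction of the effects. The adjusted estimators are asymptotically normal at rate $\sqrt n$, with a variance that can be estimated consistently. When the error is normal, the fourth cumulant of the signal tends to zero and the explained proportion lies strictly between 0 and 1, the variance of the adjusted GCTA estimator equals a local asymptotic minimax bound.

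## 1 Introduction

The variation of an outcome explained by a mixture of exposures is often wanted for main effects and interactions together. The interactions are then what makes the problem high-dimensional. Chen (2022) analyzes 977 subjects and 38 pollutants, so that main effects and pairwise products give 741 covariates. That analysis uses a weighted estimating equation designed for dense effects and non-normal data, along with the GCTA likelihood approach of Yang et al (2010).

The distribution theory for dense effects assumes normal covariates (Dicker, 2014; Dicker and Erdogdu, 2016; Janson et al, 2017) or covariates built from independent coordinates (Jiang et al, 2016; Chen, 2022; Hu and Li, 2022; Chen et al, 2024). Bias due to correlated covariates or a misspecified model has also been studied (Azriel et al, 2025; Gal et al, 2026). For covariates that are merely uncorrelated, Kong and Valiant (2018) show that a moment estimator with its diagonal terms deleted attains the rate $\sqrt n$. That estimator forgoes the weighting, which can reduce the variance severalfold.

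Products of independent centered exposures are exactly uncorrelated, and their spectrum follows the Marchenko-Pastur law (Bai and Zhou, 2008; Bryson et al, 2021; Yaskov, 2023). First-order theory for the related kernel regression is available (Pandit et al, 2024), as is a central limit theorem for eigenvalue statistics of tensor products of independent vectors (Lytova, 2018). This suggests that interactions may be treated as further independent covariates. Inference, however, depends on eigenvectors at accuracy $n^{-1/2}$, and the results that Chen (2022) uses for this purpose (Bai et al, 2007; Pan and Zhou, 2008) require independent entries.

We ask whether the inference remains valid with interactions. To our knowledge this has not been examined. The answer is negative: with pairwise interactions the bias can be of order $n^{-1/4}$, and then any interval of length $O_p(n^{-1/2})$ around the estimate has coverage tending to zero. We compute the bias, identify its cause, and remove it without increasing the asymptotic variance.

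Section 2 formulates the problem and introduces the adjusted weight. Section 3 gives the asymptotic results and a variance estimate. Section 4 evaluates the formulas in two examples, and Section 5 discusses limitations. Proofs are in the Supplemental Material.

## 2 Estimating equation approach with interactions

### 2.1 Basic formulation of the problem

Let $X_1,\dots,X_d$ be the exposures and fix $k\geq1$. The covariate vector $z$ has coordinates $z_S=\prod_{j\in S}X_j$ for $1\le|S|\le k$, and length $p=\sum_{m=1}^k\binom dm$. We observe $n$ independent copies $(Y_i,z_i)$ from the model with signal $s=z^t\alpha$ and outcome $s+\epsilon$. Write $Y$ for the outcome vector, $Z$ for the $n\times p$ covariate matrix, $M=ZZ^t/p$ and $\xi=n/p$. We use three conditions.

1. The $X_j$ are independent copies of a fixed variable with mean 0, variance 1 and all moments finite. Put $\gamma=EX_1^3$ and $\eta=\mathrm{var}(X_1^2)$.
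2. The error $\epsilon$ is independent of the exposures and has a fixed law with mean 0, variance $\sigma_\epsilon^2>0$ and all moments finite.
3. As $d\to\infty$, $\xi$ has a limit in $(0,\infty)$. The vector $\alpha$ is nonrandom, with $\|\alpha\|^2=\sigma_s^2=1-\sigma_\epsilon^2$.

Then $Ez=0$, $Ezz^t=I$, and the explained variation is $r^2=\sigma_s^2$. The unit variance of the outcome is only a normalization, since the estimators below are scale invariant. As in the asymptotic theory of Chen (2022), the means and the scales of the covariates are taken as known.

For a weight matrix $W$, the estimating equation gives
$$
\hat r^2(W)=\frac{Y^tWY/\hat\sigma_Y^2-tr(W)}{tr\{W(M-I)\}},\qquad \hat\sigma_Y^2=Y^tY/n .
$$
Let $R_\lambda=(I+\lambda M)^{-1}$. Chen's estimator is $\hat r_\lambda^2=\hat r^2(W_\lambda)$, where
$$
W_\lambda=R_\lambda(M-I)R_\lambda=-\frac{d}{d\lambda}\{(1+\lambda)R_\lambda\}.
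$$
The GCTA estimator is $\hat r_G^2=\hat\lambda/(1+\hat\lambda)$, where $\hat\lambda$ minimizes $\log(Y^tR_\lambda Y)+n^{-1}\log\det(I+\lambda M)$ over a compact interval $J\subset(0,\infty)$. Its score equation is
$$
\frac{d}{d\lambda}(Y^tR_\lambda Y)+(Y^tR_\lambda Y)\,tr(R_\lambda M)/n=0. \tag{1}
$$
Every statement about GCTA assumes that $\lambda_0=r^2/(1-r^2)$ is interior to $J$.

### 2.2 An adjusted weight matrix

Let $\nu$ be the Marchenko-Pastur law with ratio $\xi$, including its atom at zero when $\xi>1$. Put $g=\int(1+\lambda x)^{-1}d\nu(x)$ and $h=(1+\lambda\xi g)^{-1}$. The Marchenko-Pastur equation says that $g=(1+\lambda h)^{-1}$. With $a=\lambda gh$,
$$
g=1-a,\qquad h=1-\xi a,\qquad \frac{da}{d\lambda}=\frac{g^2h^2}{1-\xi a^2}. \tag{2}
$$

The $i$th diagonal entry of $R_\lambda$ is close to $(1+\lambda hM_{ii})^{-1}$, so subjects with long covariate vectors receive less weight. For independent covariates, $M_{ii}-1$ is of order $n^{-1/2}$. With interactions it is of order $d^{-1/2}$, and it can be substantially correlated with the squared signal. This is the source of the bias.

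To equalize the weights, let $\Delta=\mathrm{diag}(M_{11}-1,\dots,M_{nn}-1)$ and define
$$
\tilde R_\lambda=(I+\lambda M-\lambda h\Delta)^{-1},
$$
$$
\tilde W_\lambda=-\frac{d}{d\lambda}\{(1+\lambda)\tilde R_\lambda\}
=\tilde R_\lambda\Big[M-I-\Big\{\frac{(1+\lambda)h^2}{1-\xi a^2}-\lambda h\Big\}\Delta\Big]\tilde R_\lambda .
$$
The inverse exists with probability tending to one. The adjusted estimators are $\tilde r_\lambda^2=\hat r^2(\tilde W_\lambda)$ and $\tilde r_G^2=\tilde\lambda/(1+\tilde\lambda)$, where $\tilde\lambda\in J$ solves (1) with $\tilde R_\lambda$ in place of $R_\lambda$.

At $\lambda=0$ the adjustment deletes the diagonal of $M-I$, as in Kong and Valiant (2018). For $\lambda>0$ it resembles the degree correction in the Bethe Hessian of a graph (Saade et al, 2014).

## 3 Inference on the explained variation

### 3.1 Asymptotic properties of the unadjusted estimators

The alignment between effects of consecutive orders is measured by
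$$
\psi=d^{-1/2}\sum_{1\le|S|<k}\ \sum_{j\notin S}\alpha_S\,\alpha_{S\cup\{j\}},\qquad |\psi|\le\sqrt k\,r^2 .
$$

**Theorem 1.** *Under conditions 1-3, for $k\ge2$ and fixed $\lambda>0$,*
$$
\hat r_\lambda^2-r^2=\frac{2k\gamma\psi\,\beta_\lambda}{\sqrt d}+O_p(d^{-1}),\qquad
\hat r_G^2-r^2=\frac{2k\gamma\psi\,\beta_G}{\sqrt d}+o_p(d^{-1/2}),
$$
*where*
$$
\beta_\lambda=\frac{h^2(h^2-2\xi ah+3\xi a^2h-\xi^2a^3)}{\xi\{h^2+\xi a^2(1+2h)\}},\qquad
\beta_G=\frac{(1-r^2)\,h\,(1-3\xi a+\xi a^2)}{\xi g}\bigg|_{\lambda=\lambda_0}.
$$
*If $\lambda$ is replaced by an estimate converging to it in probability, the first expansion holds with remainder $o_p(d^{-1/2})$.*

For a given $\xi$, $\beta_\lambda$ vanishes at no more than three values of $\lambda$, and $\beta_G$ at no more than one value of $r^2$. Outside these cases, if $\gamma\psi$ stays away from zero, the error has exact order $d^{-1/2}\asymp n^{-1/(2k)}$. The last assertion covers the iteration $\lambda=\hat r^2/(1-\hat r^2)$ used by Chen (2022), when $r^2>0$.

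To describe the fluctuations, let $\kappa_s$ and $\kappa_\epsilon$ be the fourth cumulants of $s$ and $\epsilon$. For a function $f$ with $\int f(x)(1-r^2+r^2x)\,d\nu=0$, put $C_f=\int f(x)(x-1)\,d\nu$ and
$$
V(f)=\frac{2}{C_f^2}\int f^2(1-r^2+r^2x)^2d\nu-2\xi r^4(1-r^2)^2+r^4\kappa_\epsilon+\frac{\kappa_s}{C_f^2}\Big\{\int x(x-\xi)f\,d\nu\Big\}^2 .
$$
Let $f_\lambda(x)=(x-1)/(1+\lambda x)^2-\bar w$, with the constant $\bar w$ chosen to meet the constraint, and write $C_\lambda=C_{f_\lambda}$. Let $f_G(x)=x/(1+\lambda x)^2-gh/(1+\lambda x)$ at $\lambda=\lambda_0$.

For $k=2$, let $b$ be the vector of main effects and $A$ the symmetric matrix of interaction effects, with zero diagonal. Then $\psi=\mathbf 1^tAb/\sqrt d$. Put $\omega=\{(\mathbf 1^tb)^2+\|A\mathbf 1\|^2\}/d$ and
$$
m_1=\frac{4\gamma\psi}{\sqrt d}+\frac{2(\gamma^2\omega-\eta\|b\|^2)}{d},\qquad
m_2=\frac{8\gamma^2\omega}{d},\qquad
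m_3=\frac{4\gamma^2(\omega+\|b\|^2)}{d}.
$$

**Theorem 2.** *Under conditions 1-3, for $k=2$ and fixed $\lambda>0$,*
$$
\sqrt{n/V(f_\lambda)}\,(\hat r_\lambda^2-r^2-B_\lambda)\to N(0,1)
$$
*in distribution, where*
$$
B_\lambda=\frac1{C_\lambda}\frac{d}{d\lambda}\big\{(1+\lambda)\,agh^2\,(m_1-am_2+\xi a^2m_3)\big\}.
$$

Symmetry of the exposures does not suffice for valid inference. For normal exposures, $\sqrt nB_\lambda=-2\sqrt{2\xi}\,\beta_\lambda\|b\|^2+o(1)$. The limit is therefore off center when the main effects explain a nonvanishing share and $\beta_\lambda$ does not tend to zero.

### 3.2 Asymptotic properties of the adjusted estimators

**Theorem 3.** *Under conditions 1-3, for every $k\ge1$ and fixed $\lambda>0$,*
$$
\sqrt{n/V(f_\lambda)}\,(\tilde r_\lambda^2-r^2)\to N(0,1),\qquad
\sqrt{n/V(f_G)}\,(\tilde r_G^2-r^2)\to N(0,1)
$$
*in distribution. Both variances are bounded and bounded away from zero. The first limit also holds when $\lambda$ is replaced in $\tilde r^2_\lambda$ by an estimate converging to it in probability.*

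No condition is placed on the direction of $\alpha$. The variances depend on $k$ and on the law of the exposures only through $\kappa_s$. They are also the variances of the unadjusted estimators for independent covariates, that is, for $k=1$.

When $\kappa_s=\kappa_\epsilon=0$, the variance $V(f_G)$ equals
$$
V_*=\frac{2(1-r^2)^4(1-\xi a^2)}{\xi g^4h^2}-2\xi r^4(1-r^2)^2,
$$
evaluated at $\lambda=\lambda_0$. The next result shows that this cannot be improved.

**Theorem 4.** *Assume condition 1, normal errors independent of the exposures, and that $\xi$ has a limit in $(0,\infty)$. Fix $k\geq 1$ and $r_0^2\in(0,1)$. Let $\mathcal N_\varepsilon$ be the set of $(\alpha,\sigma_\epsilon^2)$ for which $\|\alpha\|^2-r_0^2$, $\sigma_\epsilon^2-(1-r_0^2)$ and $\kappa_s$ are at most $\varepsilon$ in absolute value. With $r^2=\|\alpha\|^2/(\|\alpha\|^2+\sigma_\epsilon^2)$, for every $\varepsilon>0$,*
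$$
\liminf_{d\to\infty}\ \inf_T\ \sup_{\mathcal N_\varepsilon}\ nE(T-r^2)^2\ge V_* .
$$
*The infimum is over all estimators, and $V_*$ is evaluated at $r_0^2$ and the limit of $\xi$.*

### 3.3 Variance estimates for approximate inference

The two cumulants can be separated by leave-one-out residuals. Take $\lambda=1$, let $h_1$ be the corresponding value of $h$, and put $e_i=(R_1Y)_i/(R_1)_{ii}$. For a vector $u$, let $k_4(u)=n^{-1}\sum u_i^4-3(n^{-1}\sum u_i^2)^2$. Define
$$
\hat\kappa_s=\frac{k_4(Y)-k_4(e)}{(1-h_1^4)\,\hat\sigma_Y^4},\qquad
\hat\kappa_\epsilon=\frac{k_4(Y)}{\hat\sigma_Y^4}-\hat\kappa_s .
$$

**Theorem 5.** *Under conditions 1-3, $\hat\kappa_s-\kappa_s$ and $\hat\kappa_\epsilon-\kappa_\epsilon$ tend to zero in probability. Substituting them and the adjusted estimate of $r^2$ into $V$ gives Wald intervals, based on Theorem 3, whose coverage tends to the nominal level.*

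## 4 Examples

The numbers below are evaluations of the asymptotic formulas, not simulation results.

Let $k=2$, $b_j=\sigma_1d^{-1/2}$ and $A_{jl}=\sigma_2\binom d2^{-1/2}$ for $j\neq l$. All effects are weak, and the signal is essentially a quadratic function of the total exposure. Here $r^2=\sigma_1^2+\sigma_2^2$ and $\psi\to\sqrt2\sigma_1\sigma_2$. For $\xi=1/4$ and $\sigma_1=\sigma_2=1/2$ we get $\beta_G\approx2.34$. The leading bias of GCTA is then about $3.3\gamma/\sqrt d$, whereas $n^{-1/2}\approx2.8/d$.

In this example the signal converges in law to $\sigma_1U+\sigma_2(U^2-1)/\sqrt2$, with $U$ standard normal, and $\kappa_s\to24\sigma_1^2\sigma_2^2+12\sigma_2^4$. Thus the condition $\max_S|\alpha_S|\to0$, which removes the $\kappa_s$ term for independent covariates, does not remove it for interactions.

For the gain from weighting, take $\xi=1$, $r^2=0.8$ and $\kappa_s=\kappa_\epsilon=0$. Then $V_*\approx0.52$. As $\lambda\downarrow0$, which corresponds to the moment estimator with deleted diagonal, $V(f_\lambda)$ tends to about $3.92$.

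## 5 Discussion

Uncorrelated covariates with a Marchenko-Pastur spectrum are not enough to justify root-$n$ inference from the usual weights. In the designs studied here, the obstacle is the variation of $M_{ii}$, and equalizing the diagonal of the resolvent removes it. The proofs of Theorems 3 and 5 use the design only through $Ez=0$, $Ezz^t=I$ and Lemma S.1. They therefore also cover independent standardized exposures with different laws and uniformly bounded moments.

We have assumed independent exposures with known standardization. The pollutants analyzed by Chen (2022) are strongly correlated, so we draw no conclusion about the estimates reported there. The results are asymptotic in $d$. With few and heavy-tailed exposures, $I+\lambda M-\lambda h\Delta$ may fail to be positive definite, and we have not studied finite-sample performance.

# Supplemental Material

## S1 Notation and the main expansion

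Put $\zeta=d^{-1/2}$, so that $n^{-1/2}\le c\zeta$ and $\zeta\le cn^{-1/(2k)}$. The letter $c$ denotes constants. Take $J=[l,L]$ with the values of $\lambda$ under consideration in its interior. A dot denotes a derivative in $\lambda$.

Matrices carry the operator norm unless the Frobenius norm $\|\cdot\|_F$ is indicated. We write $U=\mathcal O(\varepsilon)$ if $\|U\|_q:=(E\|U\|^q)^{1/q}\le c_q\varepsilon$ for every $q$. Such bounds are uniform in indices, in deterministic unit vectors $u,u'$, and in $\lambda\in J\cup\{0\}$. Derivatives and divisions by $\lambda$ are taken only on $J$.

We use three standard results.

**(T1)** Martingale differences satisfy $\|\sum U_i\|_q^2\le c_q\sum\|U_i\|_q^2$ for $q\ge2$ (Burkholder, 1973). Hence, if $U$ is a function of independent variables and $U_{(i)}$ does not involve the $i$th, then $\|U-EU\|_q^2\le c_q\sum\|U-U_{(i)}\|_q^2$.

**(T2)** For $j<m$ and $0<t\le|J|$, we have $t^j\sup_J|F^{(j)}|\le c_m(\sup_J|F|+t^m\sup_J|F^{(m)}|)$ (DeVore and Lorentz, 1993, Chapter 2). By duality this holds for $L^q$-valued $F$. So if $F=\mathcal O(\varepsilon)$ with $\varepsilon\le1$, and all its derivatives are $\mathcal O(1)$, then each derivative is $\mathcal O(\varepsilon^{1-\varrho})$ for every $\varrho>0$. The same bound holds for its supremum over $J$, because $\sup_J|F|\le c\int_J(|F|+|\dot F|)$.

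**(T3)** Let $U_{ni}$ be martingale differences with bounded fourth moments. If the average of their conditional covariance matrices converges in probability to a constant, then $n^{-1/2}\sum_iU_{ni}$ is asymptotically normal with that covariance (Hall and Heyde, 1980, Chapter 3).

The following lemma is proved in Section S5. We apply it conditionally when $u$ or $B$ is independent of $z$.

**Lemma S.1.** *Under condition 1:*

1. *$u^tz=\mathcal O(1)$;*
2. *$z^tBz-tr(B)=\mathcal O(\zeta\sqrt p\,\|B\|_F)$ for every matrix $B$;*
3. *the tensor $T(u)=E\{(u^tz)\,z\otimes z\otimes z\}$ satisfies $\|T(u)\|_F^2\le c\zeta p^{3/2}$.*

In particular, $\delta_i=\|z_i\|^2/p-1=\mathcal O(\zeta)$. Let $\tilde\delta_i=\delta_i1\{|\delta_i|\le1/(2L)\}$. Then $\delta_i-\tilde\delta_i=\mathcal O(1/n)$, and with probability tending to one $\tilde\delta_i=\delta_i$ for all $i$.

We treat both estimators at once. Put $D_i=1$ in the unadjusted case and $D_i=1-\lambda h\tilde\delta_i$ in the adjusted case, so that $1/2\le D_i\le3/2$. With $D=\mathrm{diag}(D_i)$, define
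$$
R=(D+\lambda M)^{-1},\quad H=\Big(I+\frac\lambda pZ^tD^{-1}Z\Big)^{-1},\quad \hat\alpha=\frac\lambda pZ^tRY,\quad v=\alpha-\hat\alpha,\quad \Phi=Y^tRY .
$$
A subscript $(i)$ means that subject $i$ is omitted. Let
$$
e_i=\epsilon_i+z_i^tv_{(i)},\qquad \rho_i=(D_i+\lambda z_i^tH_{(i)}z_i/p)^{-1}\le2 .
$$
The Woodbury and block inversion formulas give $\lambda Z^tRZ/p=I-H$, $R_{ii}=\rho_i$, and
$$
H-H_{(i)}=-\frac\lambda p\rho_iH_{(i)}z_iz_i^tH_{(i)},\qquad v-v_{(i)}=-\frac\lambda p\rho_ie_iH_{(i)}z_i, \tag{S1}
$$
$$
\Phi-\Phi_{(i)}=\rho_ie_i^2,\qquad (RY)_i=\rho_ie_i,\qquad Y_i-z_i^t\hat\alpha=D_i\rho_ie_i . \tag{S2}
$$

We have $\|R\|\le2$, $\|H\|\le1$ and $\|\hat\alpha\|^2\le\lambda\Phi/p$. Hence $v$ and $e_i$ are $\mathcal O(1)$.

On $J$, $\|R^{1/2}Z\|^2\le p/l$. It follows that each derivative of $R$ has the form $R^{1/2}BR^{1/2}$ with $\|B\|\le c$. Consequently all derivatives of $R$, $H$, $v$, $\rho_i$, $e_i$ and $\Phi/n$ are $\mathcal O(1)$.

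Define $t_0=tr(R)/n$, $t_1=tr(RM)/n$, and
$$
Q=\Phi/n-\sigma_\epsilon^2t_0-\sigma_s^2t_1,\qquad G_n=n^{-1/2}(\Phi-E\Phi).
$$
Let $\Gamma_j=E(\delta_1^jz_1z_1^t)$ and $\langle B\rangle=\alpha^tB\alpha-\sigma_s^2\,tr(B)/p$. Put $\mu_1=\langle\Gamma_1\rangle$, $\mu_2=\langle\Gamma_2\rangle$ and $\mu_3=\langle\Gamma_1^2\rangle$. Lemma S.1 gives $\|\Gamma_j\|\le c\zeta^j$.

**Proposition S.2.** *Assume conditions 1-3.*

*(a) On $J$, $t_0-g$ and $t_1-gh$ are $\mathcal O(\zeta^2)$. In the adjusted case they are $\mathcal O(\zeta n^{-1/2})$.*

*(b) On $J$, $Q=n^{-1/2}G_n+\mathcal O(\zeta n^{-1/2})$ in the adjusted case. In the unadjusted case,*
$$
Q=n^{-1/2}G_n-agh^2(\mu_1-a\mu_2+\xi a^2\mu_3)+\mathcal O(\zeta^3+\zeta n^{-1/2}).
$$

*(c) $G_n$ and its derivatives are $\mathcal O(1)$. Along any subsequence on which $\kappa_s$ converges, $\{G_n(0),G_n(\lambda),\dot G_n(\lambda)\}$ is asymptotically centered normal. Its covariance is given by the kernel*
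$$
K(\lambda,\lambda')=gg'\Big\{\frac{2(\sigma_\epsilon^2+hh'\sigma_s^2)^2}{1-\xi aa'}+\kappa_\epsilon+h^2h'^2\kappa_s\Big\}
$$
*and its derivatives. Primes denote evaluation at $\lambda'$.*

By (T2), the expansions in (a) and (b) may be differentiated, uniformly on $J$, at the cost of raising the remainders to the power $1-\varrho$.

## S2 Proofs of Theorems

### The bias coefficients

Let $y_j=X_j^2-1$. Expanding $\|z\|^2=\sum_S\prod_{j\in S}(1+y_j)$ gives
$$
\delta=\frac kd\sum_jy_j+\mathcal O(1/d),$$
because a product of $m$ distinct $y_j$ has coefficient $O(d^{-m})$. Since $s$ is affine in $X_j$,
$$
E(y_js^2)=\eta\sum_{S\ni j}\alpha_S^2+2\gamma\sum_{S\not\ni j}\alpha_S\alpha_{S\cup\{j\}}, \tag{S3}
$$
where absent coefficients are zero. As $\mu_1=E(\delta s^2)-\sigma_s^2E\delta^2$, we obtain
$$
\mu_1=2k\gamma\psi/\sqrt d+O(1/d),\qquad \mu_2,\mu_3=O(1/d). \tag{S4}
$$

Now let $k=2$. We show that $\mu_j=m_j+O(d^{-3/2})$. Here
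$$
\delta=\frac2{d+1}\sum_jy_j+\frac1p\sum_{j<l}y_jy_l,\qquad E\delta^2=\frac{4\eta}d+O(d^{-2}).
$$
By (S3), $\sum_jE(y_js^2)=\eta(2\sigma_s^2-\|b\|^2)+2\gamma\sqrt d\,\psi$. For $j\ne l$,
$$
E(y_jy_ls^2)=\eta^2A_{jl}^2+2\eta\gamma A_{jl}(b_j+b_l)+2\gamma^2\{b_jb_l+(A^2)_{jl}\},
$$
and the sum over $j<l$ is $\gamma^2d\omega+O(\sqrt d)$. This gives the claim for $\mu_1$.

Next, $\mu_2=\mathrm{cov}(\delta^2,s^2)+O(\zeta^3)$ and $\delta^2=4\eta/d+8d^{-2}\sum_{j<l}y_jy_l+\mathcal O(d^{-3/2})$. This gives the claim for $\mu_2$.

Finally, polarize (S3). For a unit vector $\alpha'$ with components $(b',A')$,
$$
\alpha'^t\Gamma_1\alpha=\frac{2\gamma}d(\mathbf 1^tAb'+\mathbf 1^tA'b)+O(1/d).
$$
Hence
$$
\|\Gamma_1\alpha\|^2=\frac{4\gamma^2}{d^2}\Big\{\|A\mathbf 1\|^2+\sum_{j<l}(b_j+b_l)^2\Big\}+O(d^{-3/2})=m_3+O(d^{-3/2}).
$$
For every $k$, the identity $tr(B\Gamma_1)=\mathrm{cov}(\delta,z^tBz)$ and Lemma S.1 give
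$$
\|\Gamma_1\|_F\le c\zeta^2\sqrt p. \tag{S5}
$$
So $tr(\Gamma_1^2)/p=O(\zeta^4)$, which gives the claim for $\mu_3$.

### The variance

By (2), $\lambda-\lambda'=(a-a')(1-\xi aa')/(gg'hh')$. Let $f=(1+\lambda x)^{-1}$ and $f'=(1+\lambda'x)^{-1}$. Partial fractions give $\int xf\,d\nu=gh$, $\int x(x-\xi)f\,d\nu=gh^2$, and
$$
\int x^jff'\,d\nu=\frac{gg'(hh')^j}{1-\xi aa'}+\xi gg'hh'\,1\{j=2\},\qquad j=0,1,2.
$$
Therefore, with all integrals against $\nu$,
$$
K=2\!\int\! ff'(\sigma_\epsilon^2+\sigma_s^2x)^2-2\xi\sigma_s^4\!\int\! xf\!\int\! xf'+\kappa_\epsilon\!\int\! f\!\int\! f'+\kappa_s\!\int\! x(x-\xi)f\!\int\! x(x-\xi)f' .
$$
Associate $G_n(\lambda)$ with the function $(1+\lambda x)^{-1}$, and extend by linearity and differentiation in $\lambda$ to define $G_n[f]$. The constraint on $f$ in Section 3.1 gives $\int f=-r^2C_f$ and $\int xf=(1-r^2)C_f$. Thus $G_n[f]/C_f$ has asymptotic variance $V(f)$.

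For positivity, expand $(1-\xi aa')^{-1}$ as a geometric series and use $\kappa_\epsilon\ge-2\sigma_\epsilon^4$ and $\kappa_s\ge-2\sigma_s^4$. This shows that
$$
K-2\sigma_\epsilon^4\sum_{j=1}^2\xi^j(ga^j)(g'a'^j)
$$
is positive semidefinite. A functional $\mathcal LF=c_0F(0)+c_1F(\lambda)+c_2\dot F(\lambda)$ satisfies $\mathcal L(ga^2)-a\mathcal L(ga)=c_2ga\dot a$. Both $f_\lambda$ and $f_G$ have $c_2\ne0$, so their variances are bounded away from zero. They are bounded because $\kappa_s$ is bounded.

### Proofs of Theorems 1-3

Consider first the estimating equation. With $W=-\frac d{d\lambda}\{(1+\lambda)R\}$,
$$
\hat r^2(W)-r^2=\frac{-\frac d{d\lambda}\{(1+\lambda)Q\}-\bar w_n\,n^{-1/2}G_n(0)}{\{1+n^{-1/2}G_n(0)\}\,C_n}, \tag{S6}
$$
where
$$
\bar w_n=-\frac d{d\lambda}\{(1+\lambda)(\sigma_\epsilon^2t_0+\sigma_s^2t_1)\},\qquad C_n=\frac d{d\lambda}\{(1+\lambda)(t_0-t_1)\}.
$$
By (a), these differ from $\bar w$ and $C_\lambda$ by $O_p(\zeta^{2-2\varrho})$. By (2),
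$$
C_\lambda=\xi\dot a\{h^2+\xi a^2(1+2h)\}/h^2>0,\qquad (1+\lambda)agh^2=ah^2+\xi a^3h .
$$
It follows that $C_\lambda^{-1}\frac d{d\lambda}\{(1+\lambda)agh^2\}=\beta_\lambda$.

Insert (b) into (S6) and take $\varrho$ small. In the adjusted case,
$$
\tilde r_\lambda^2-r^2=n^{-1/2}G_n[f_\lambda]/C_\lambda+o_p(n^{-1/2}).
$$
In the unadjusted case there is the additional term
$$
C_\lambda^{-1}\frac d{d\lambda}\{(1+\lambda)agh^2(\mu_1-a\mu_2+\xi a^2\mu_3)\}+O_p(\zeta^{3-3\varrho}).
$$
Together with (c) and the values of the $\mu_j$, this proves the assertions for fixed $\lambda$. The remainders are uniform on $J$, and $\sup_J(|\dot G_n|+|\ddot G_n|)=O_p(1)$. This gives the assertions for estimated $\lambda$.

For GCTA, let $S=\dot\Phi/n+t_1\Phi/n$ be the score. From (2), $\frac d{d\lambda}(gh)+g^2h^2=-\xi g^2\dot a$. By the proposition,
$$
S-\xi g^2\dot a(\lambda\sigma_\epsilon^2-\sigma_s^2)
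$$
and its derivative tend to zero in probability, uniformly on $J$. So, with probability tending to one, $S$ has a single root in $J$, and in the unadjusted case it is the minimizer. The root converges to $\lambda_0$. By the mean value theorem, the error in estimating $r^2$ is
$$
-(1-r^2)\,S(\lambda_0)/\{\xi g^2\dot a+o_p(1)\}.
$$

In the unadjusted case with $k\ge2$, put $\phi=agh^2$. Then
$$
S(\lambda_0)=-\mu_1(\dot\phi+gh\phi)+o_p(\zeta),\qquad \dot\phi+gh\phi=\dot a\,gh(1-3\xi a+\xi a^2),
$$
which yields $\beta_G$. In the adjusted case, $S(\lambda_0)=-n^{-1/2}G_n[f_G]+o_p(n^{-1/2})$ and $C_{f_G}=\xi g^2\dot a/(1-r^2)$. This completes Theorem 3.

For $k=1$, the $\mu_j$ and $\zeta^2$ are $O(1/n)$. The unadjusted estimators then have the limits in Theorem 3 as well. ∎

### Proof of Theorem 4

We may take $0\le T\le1$. Give $\lambda$ and $\log\sigma_\epsilon^2$ independent smooth priors with finite Fisher information, supported near $r_0^2/(1-r_0^2)$ and $\log(1-r_0^2)$. Given these, let $\alpha\sim N(0,\lambda\sigma_\epsilon^2I/p)$.

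Write $\alpha$ as a sum of $n$ conditionally independent, identically distributed normal increments. The argument for (S12) below then gives $\kappa_s=\mathcal O(\zeta)$. If the supports are small, the complement of $\mathcal N_\varepsilon$ thus has prior probability $o(1/n)$. It suffices to bound the Bayes risk.

Given $Z$, $\lambda$ and $\sigma_\epsilon^2$, the outcome vector is $N\{0,\sigma_\epsilon^2(I+\lambda M)\}$. Put $\varphi=\lambda/(1+\lambda)$, and let $c_0$ be the value of $gh$ at the center of the prior. The van Trees inequality (Gill and Levit, 1995) in the direction $(1,-c_0)$ gives
$$
E(T-\varphi)^2\ge\frac{(E\dot\varphi)^2}{\frac12E\,tr\{(R_\lambda M-c_0I)^2\}+I_0},
$$
where $I_0$ is the information of the prior in that direction. The trace equals $n(-\dot t_1-2c_0t_1+c_0^2)$. By (a), as $n\to\infty$ and then the prior shrinks, $n$ times this bound tends to $2(1-r_0^2)^4/(\xi g^2\dot a)$.

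It remains to replace $\varphi$ by $r^2$. Write
$$
\ell=\log(\|\alpha\|^2/\sigma_\epsilon^2)=\log\lambda+U/\sqrt p .
$$
Here $U$ has the law of $\sqrt p\log(\chi_p^2/p)$ and is independent of $\lambda$. We have $EU\to0$, $EU^2\to2$, $EU^4\le c$, and
$$
\sqrt p\,(r^2-\varphi)=r^2(1-r^2)U+o(1)\quad\text{in }L^2.
$$
If $\pi$ is the density of $\log\lambda$, then
$$
E|E(U\mid\ell)|\le|EU|+\|\pi'\|_1EU^2/\sqrt p\to0 .
$$
So $E(U\mid\ell)\to0$ in $L^2$. Given $\ell$, the data are independent of $U$. Hence
$$
nE(T-\varphi)^2=nE(T-r^2)^2+2\xi E\{\varphi^2(1-\varphi)^2\}+o(1)\big[1+\{nE(T-r^2)^2\}^{1/2}\big],
$$
uniformly in $T$. Shrinking the prior gives $V_*$. ∎

### Proof of Theorem 5

By (S1), $e_i=\epsilon_i+z_i^tv_{(12)}+\mathcal O(n^{-1/2})$ for $i=1,2$. The two leading terms are independent given $v_{(12)}$.

Apply (S12) and (S13) below with $i=n$ and $\lambda=\lambda'=1$, and use $v-v_{(12)}=\mathcal O(n^{-1/2})$. Up to $\mathcal O(\zeta)$, the conditional variance of the leading terms is deterministic, and their conditional fourth cumulant is $\kappa_\epsilon+h_1^4\kappa_s$. Therefore $\mathrm{cov}(e_1^m,e_2^m)\to0$ for $m=2,4$. Exchangeability gives
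$$
k_4(e)=\kappa_\epsilon+h_1^4\kappa_s+o_p(1).
$$
Also $k_4(Y)=\kappa_\epsilon+\kappa_s+o_p(1)$, and $h_1$ is bounded away from 1. This proves consistency. Coverage follows from Theorem 3 and the continuity of $V$. ∎

## S3 Verifying the expansion of the mean

This section proves parts (a) and (b) of Proposition S.2.

**Step 1: first order.** By (S1), $u^t(H-H_{(i)})u'=\mathcal O(1/n)$. With $\bar H=EH$, it follows that $\|\bar H-EH_{(i)}\|\le c/n$. By (T1),
$$
u^t(H-EH)u'=\mathcal O(n^{-1/2}), \tag{S7}
$$
and likewise with subjects omitted. Let $\bar h=tr(\bar H)/p$. Lemma S.1 now gives $z_1^tH_{(1)}z_1/p=\bar h+\mathcal O(\zeta)$.

Since $D_i^{-1}Hz_i=\rho_iH_{(i)}z_i$, the definition of $H$ gives
$$
\bar H+\lambda\xi E(\rho_1H_{(1)}z_1z_1^t)=I. \tag{S8}
$$
Taking traces, $\bar h+\lambda\xi\bar h/(1+\lambda\bar h)=1+O(\zeta)$. The left side has slope at least one in $\bar h$ and equals one at $h$. Thus $\bar h=h+O(\zeta)$ and
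$$
\rho_i=g+\mathcal O(\zeta). \tag{S9}
$$
This also holds with one further subject omitted.

**Step 2: an equation for $\bar H$ with error $o(n^{-1/2})$.** Write $z=z_1$, $F=H_{(1)}-EH_{(1)}$, and
$$
\bar\rho=(D_1+\lambda z^t\bar Hz/p)^{-1},\qquad \Lambda=E(\bar\rho zz^t).
$$
Applying (S7) conditionally on $z$ gives $z^tFz/p=\mathcal O(n^{-1/2})$. Hence
$$
\rho_1=\bar\rho-\lambda\bar\rho^2z^tFz/p+\mathcal O(1/n),\qquad \bar\rho=g+\mathcal O(\zeta).
$$
Terms linear in $F$ have mean zero given $z$, and $u^tFz=\mathcal O(1)$. Therefore
$$
u^tE(\rho_1H_{(1)}zz^t)u'=u^t\bar H\Lambda u'-\lambda g^2\Theta+O(\zeta n^{-1/2}),
$$
where
$$
\Theta=p^{-1}E\{(u'^tz)(u^tFz)(z^tFz)\}.
$$
The direct bound on $\Theta$ is $O(n^{-1/2})$, which is not sufficient. We gain a factor $\zeta$ from part 3 of Lemma S.1.

Decompose $F=\sum_{j\ge2}F_j$ into martingale differences over subjects $2,\dots,n$. With $P=H_{(1j)}$, the term $F_j$ is the $j$th martingale difference of $-\lambda p^{-1}\rho_{j,(1)}Pz_jz_j^tP$. Cross terms vanish given $z$, so
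$$
\Theta=p^{-1}\sum_jE\{(u'^tz)(u^tF_jz)(z^tF_jz)\}.
$$
We have $u^tPz_j=\mathcal O(1)$ and $z^tPz_j=\mathcal O(\sqrt p)$. By (S9), replacing $\rho_{j,(1)}$ with $g$ changes $\Theta$ by $O(\zeta n^{-1/2})$.

Let $P'$ be obtained from $P$ by resampling the subjects after $j$. After the replacement, the $j$th contribution to $\Theta$ is $\lambda^2g^2p^{-3}$ times
$$
E\{(u'^tz)(u^tPz_j)(z_j^tPz)(z_j^tP'z)^2\}-E\{(u'^tz)(u^tP^2z)(z^tP'^2z)\}.
$$
The second expectation is $O(p)$. Given $P$ and $P'$, the first is the Frobenius inner product of $T(Pu)$ with $(P\otimes P'\otimes P')T(u')$. Since $\|P\|,\|P'\|\le1$, it is $O(\zeta p^{3/2})$.

Summing over $j$ gives $\Theta=O(\zeta n^{-1/2})$. As $\Lambda$ is positive semidefinite, (S8) yields
$$
\bar H=(I+\lambda\xi\Lambda)^{-1}+O(\zeta n^{-1/2}). \tag{S10}
$$

**Step 3: solving the equation.** Put $\Xi=\bar H-hI$ and $\chi=tr(\Xi)/p$. For any scalar variable $U$, Lemma S.1 gives $\|E(Uzz^t)\|\le c\|U\|_2$. So $\Lambda=gI+O(\zeta)$, and $\Xi=O(\zeta)$ by (S10).

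Write $\bar\rho=g/(1+\theta)$, where
$$
\theta=a\delta^*+\lambda g\,z^t\Xi z/p .
$$
Here $\delta^*=\delta_1$ in the unadjusted case and $\delta^*=\delta_1-\tilde\delta_1$ in the adjusted case. Let $N=E\{(1-\bar\rho/g)zz^t\}$, and note that $1-\bar\rho/g=\theta-\theta^2+\theta^3\bar\rho/g$. Since $I+\lambda\xi\Lambda=h^{-1}(I-\xi aN)$,
$$
\Xi=h\xi aN+h\xi^2a^2N^2+O(\|N\|^3+\zeta n^{-1/2}). \tag{S11}
$$
Lemma S.1 gives $z^t\Xi z/p=\chi+\mathcal O(\zeta\|\Xi\|)$. Also $\xi a^2=(1-g)(1-h)$ is bounded away from one.

In the adjusted case, (S11) becomes
$$
\Xi=\xi a^2\chi I+O(\zeta\|\Xi\|+\zeta n^{-1/2}).
$$
Taking traces bounds $\chi$ by the error term. It follows that $\Xi=O(\zeta n^{-1/2})$.

In the unadjusted case, (S11) first gives $\Xi=h\xi a^2\Gamma_1+\xi a^2\chi I+O(\zeta^2)$. By (S5), $\chi=O(\zeta^2)$ and $\|\Xi\|_F\le c\zeta^2\sqrt p$. Lemma S.1 then gives the sharper estimate $z^t\Xi z/p=\chi+\mathcal O(\zeta^3)$. Hence $N=a\Gamma_1-a^2\Gamma_2+\lambda g\chi I+O(\zeta^3)$, and
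$$
\Xi=h\xi a^2(\Gamma_1-a\Gamma_2+\xi a^2\Gamma_1^2)+\xi a^2\chi I+O(\zeta^3+\zeta n^{-1/2}).
$$

The identity $\lambda Z^tRZ/p=I-H$ gives
$$
EQ=-\frac{\langle\Xi\rangle}{\lambda\xi},\qquad Et_1=gh-\frac{\chi}{\lambda\xi}.
$$
Moreover, $Et_0=E\bar\rho+O(1/n)=g+O(|E\theta|+E\theta^2+1/n)$. These prove (a) and (b) for the means.

**Step 4: fluctuations of the traces.** By (S1) and block inversion,
$$
tr(H)-tr(H_{(i)})=-\frac\lambda p\rho_iz_i^tH_{(i)}^2z_i,\qquad
tr(R)-tr(R_{(i)})=\rho_i\Big(1+\frac\lambda pz_i^tB_iz_i\Big),
$$
where $B_i=\lambda Z_{(i)}^tR_{(i)}^2Z_{(i)}/p$ has norm at most 2. By (S9) and Lemma S.1, each difference is within $\mathcal O(\zeta)$ of a variable not involving subject $i$. By (T1), $t_j-Et_j=\mathcal O(\zeta n^{-1/2})$ for $j=0,1$. This proves (a) and (b). ∎

## S4 Verifying conditions for convergence in distribution

This section proves part (c). Let $E_i$ denote conditioning on the first $i$ subjects. By (S2),
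$$
G_n=n^{-1/2}\sum_iU_i,\qquad U_i=(E_i-E_{i-1})(\rho_ie_i^2).
$$
The $U_i$ and their derivatives are $\mathcal O(1)$, so the same holds for $G_n$. By (T2), applied in each argument, and (T3), it suffices to show that
$$
n^{-1}\sum_iE_{i-1}(U_iU_i')=K(\lambda,\lambda')+\mathcal O(\zeta).
$$

**Step 1: the increments.** Let $\bar v_i=E_iv$ and $w_i=\bar v_i-\bar v_{i-1}$. Then $\bar v_0=\bar H\alpha=h\alpha+O(\zeta)$.

By (S1), $w_i=\mathcal O(n^{-1/2})$. Also $u^tw_i=\mathcal O(1/n)$ for any $\mathcal O(1)$ vector $u$ determined by the first $i-1$ subjects. For every unit $u$,
$$
E_{i-1}(u^tw_i)^2\le cp^{-2}E_{i-1}\{e_i^2(u^tH_{(i)}z_i)^2\}\le cp^{-2}E_{i-1}(1+\|v_{(i)}\|^2).
$$
Thus $E_{i-1}(w_iw_i^t)=\mathcal O(n^{-2})$. Summing this bound in the sample without subject $i$ shows that the conditional covariance $\Sigma_i$ of $v_{(i)}$, given the first $i-1$ subjects, is $\mathcal O(1/n)$.

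Now
$$
E_ie_i^2=(\epsilon_i+z_i^tE_{i-1}v_{(i)})^2+z_i^t\Sigma_iz_i .
$$
The last term is $tr(\Sigma_i)+\mathcal O(\zeta)$, and $E_{i-1}v_{(i)}=\bar v_{i-1}+\mathcal O(n^{-1/2})$. With (S9),
$$
U_i=g\{(\epsilon_i+z_i^t\bar v_{i-1})^2-\sigma_\epsilon^2-\|\bar v_{i-1}\|^2\}+\mathcal O(\zeta).
$$
Let $\kappa(u_1,u_2,u_3,u_4)$ be the joint cumulant of the $u_j^tz$. It is bounded by $c\prod\|u_j\|$. Then
$$
E_i(U_{i+1}U_{i+1}')=gg'\{2(\sigma_\epsilon^2+\bar v_i^t\bar v_i')^2+\kappa_\epsilon+\kappa(\bar v_i,\bar v_i,\bar v_i',\bar v_i')\}+\mathcal O(\zeta).
$$

**Step 2: the fourth cumulant is nearly constant along the martingale.** We claim that
$$
\kappa(\bar v_i,\bar v_i,\bar v_i',\bar v_i')=h^2h'^2\kappa_s+\mathcal O(\zeta). \tag{S12}
$$
This holds at $i=0$. Expand the change from $j-1$ to $j$ in powers of $(w_j,w_j')$.

The linear terms are martingale differences of size $\mathcal O(1/n)$, and the cubic and quartic terms are $\mathcal O(n^{-3/2})$. Both kinds sum to $\mathcal O(n^{-1/2})$.

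The quadratic terms are $\mathcal O(1/n)$, so by (T1) they may be replaced with their conditional means at a total cost of $\mathcal O(n^{-1/2})$. Each conditional mean has the form
$$
E_z[(u_1^tz)(u_2^tz)\{z^tBz-tr(B)\}]-u_1^t(B+B^t)u_2 .
$$
Here $z$ is a fresh copy, $u_1,u_2=\mathcal O(1)$, and $B=\mathcal O(n^{-2})$ is a conditional covariance or cross-covariance of $w_j$ and $w_j'$. By Lemma S.1 this expression is $\mathcal O(\zeta/n)$. Summing proves (S12).

**Step 3: the inner product.** With $\tau=i/n$, we claim that
$$
\sigma_\epsilon^2+\bar v_i^t\bar v_i'=\frac{\sigma_\epsilon^2+hh'\sigma_s^2}{1-\tau\xi aa'}+\mathcal O(\zeta). \tag{S13}
$$
Compute $v^*$ and $e_j^*$ at $\lambda'$ from a second sample that shares the first $i$ subjects and is otherwise independent. Then $\bar v_i^t\bar v_i'=E_i(v^tv^*)$.

By (S1), omitting one subject from the sample or samples containing it changes $v^tv^*$ by $\mathcal O(1/n)$. So (T1) gives $\bar v_i^t\bar v_i'=q+\mathcal O(n^{-1/2})$, where $q=E(v^tv^*)$.

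To find $q$, use $\hat\alpha=\lambda p^{-1}\sum_j\rho_je_jz_j$. For an unshared subject,
$$
E(\rho_je_jz_j^tv^*)=gq+O(\zeta).
$$
For a shared subject, (S2) gives $z_j^tv^*=g'e_j^*-\epsilon_j+\mathcal O(\zeta)$, and so
$$
E(\rho_je_jz_j^tv^*)=g\{g'(\sigma_\epsilon^2+q)-\sigma_\epsilon^2\}+O(\zeta).
$$
On the other hand, $E(\hat\alpha^tv^*)=h'\sigma_s^2-q+O(\zeta)$. Therefore
$$
h'\sigma_s^2-q=\lambda\xi g\{q-\tau a'(\sigma_\epsilon^2+q)\}+O(\zeta).
$$
Multiplying by $h$ and using $h+\xi a=1$ gives (S13).

Finally, $\int_0^1(1-\tau\xi aa')^{-2}d\tau=(1-\xi aa')^{-1}$. Averaging the conditional covariances over $i$ gives $K+\mathcal O(\zeta)$. ∎

## S5 Proof of Lemma S.1

Part 1 is the standard moment equivalence for multilinear polynomials. Variance bounds of the type in part 2 are due to Bryson et al (2021) and Yaskov (2023). We include short proofs of both.

**Part 1.** A centered multilinear polynomial of degree at most $k$ can be written as $\sum_jX_jf_j(X_1,\dots,X_{j-1})$, where each $f_j$ has degree at most $k-1$. By (T1) and induction on the degree, its $L^q$ norm is at most a constant times the Euclidean norm of its coefficients. The same argument applies to the polynomials in the $y_j$ used in Section S2.

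**Part 2.** Take $B$ symmetric. Let $z^{[j]}$ retain the coordinates of $z$ with $S\ni j$ and be zero elsewhere. Let $B_j$ consist of the corresponding rows of $B$. There are at most $kp/d$ such coordinates.

Setting $X_j=0$ changes $z^tBz$ by $(z^{[j]})^tB(2z-z^{[j]})$. By part 1 and Minkowski's inequality, the absolute value of this change is at most
$$
\|z^{[j]}\|\,\|B_j(2z-z^{[j]})\|=\mathcal O\big(\sqrt{p/d}\,\|B_j\|_F\big).
$$
Since $\sum_j\|B_j\|_F^2\le k\|B\|_F^2$, the claim follows from (T1).

**Part 3.** We have $\|T(u)\|_F^2=u^t\Psi u$, where
$$
\Psi_{SS'}=\sum_{S_1,S_2,S_3}E(z_Sz_{S_1}z_{S_2}z_{S_3})\,E(z_{S'}z_{S_1}z_{S_2}z_{S_3}).
$$
Consider a nonzero term. Each index in $S\cap S'$ occurs at least once among $S_1,S_2,S_3$. Each index in the symmetric difference $S\triangle S'$ occurs at least twice, as does any other index that occurs at all. There are at most $3k$ occurrences in total, so
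$$
|\Psi_{SS'}|\le c\,d^{\,3k/2-|S\cap S'|/2-|S\triangle S'|}.
$$
For fixed $S$, there are $O(d^m)$ sets $S'$ with $|S'\setminus S|=m$. Hence
$$
\sum_{S'}|\Psi_{SS'}|\le c\,d^{\,3k/2-|S|/2}\le c\zeta p^{3/2}.
$$
The norm of a symmetric matrix is at most its largest absolute row sum, which proves the claim. ∎
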